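# Does the Approximation Ratio Compound in Multi-stage Stochastic Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-stage stochastic program whose distribution is available only through a simulator is usually solved by sampling a scenario tree and optimizing over the sample. The outcome that then occurs is typically not in the tree. We ask what it costs to carry on from there when the sampled problem is an integer program that we can solve only to within a factor $\alpha$.

We consider $k$-stage 0-1 programs with bounded cost inflation, for any fixed $k$. We show that a first-stage decision with ratio $\alpha+\epsilon$ can always be computed, which was previously known for $k=2$. For self-reducible problems, repeating this at every stage gives a policy with ratio $\alpha^k+\epsilon$. Our main result is that $\alpha^k$ is the best possible, if collision-resistant hash functions exist. Without self-reducibility, even an exact algorithm for explicit trees need not yield any constant ratio. Some cryptographic assumption is necessary: if auxiliary-input one-way functions do not exist, then the entire policy can always be computed with ratio $\alpha+\epsilon$.

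## 1 Introduction

In a multi-stage stochastic optimization problem, we buy resources over several stages while learning about the requirements that they must eventually meet. Waiting brings information, but prices may rise, by a factor of at most $\lambda$ per stage. The possible histories form a *scenario tree*. In the *explicit* model this tree is listed in the input. In the *black-box* model it may be exponentially large, and we can only sample from it. Swamy and Shmoys [14] proved that, for a broad class of linear programs with a fixed number $k$ of stages, it suffices to optimize over a sampled tree of polynomial size. They asked whether an approximation algorithm for the explicit model yields one for the black-box model in general, and in particular for integer programs.

Suppose that we have an $\alpha$-approximation algorithm for explicit trees. We run it on a sample and make the first-stage purchase that it recommends. Then the real second-stage outcome arrives, and it is not in the sample, so the rest of our solution says nothing about what to do. We could sample and solve again, but we would be approximating the best continuation of a decision that was itself approximate. For linear programs this causes no trouble, because $\alpha=1$. For integer programs it raises a question that, to our knowledge, has not been studied: *must the factor $\alpha$ be paid again at every stage?*

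Our main result is that it must, under a standard cryptographic assumption, and that some such assumption is needed. We prove the following for classes of $k$-stage 0-1 programs that have an $\alpha$-approximation algorithm in the explicit model.

- One can efficiently compute a first-stage decision whose best continuation has expected cost at most $\alpha+\epsilon$ times the optimum (Theorem 5.1).
- If the class is *self-reducible*, meaning that the problem remaining after a purchase is again in the class, then there is an efficient black-box policy with ratio $\alpha^k+\epsilon$ (Theorem 5.2).
- If collision-resistant hash functions exist, then for every $k$ and every rational $\alpha>1$ there is a self-reducible class for which no efficient policy has ratio $\alpha^k-\epsilon$ (Theorem 6.4). There is also a 2-stage class, not self-reducible, with $\alpha=1$ and no efficient policy of constant ratio (Theorem 6.5).
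- If auxiliary-input one-way functions do not exist, then every class has an efficient policy with ratio $\alpha+\epsilon$ (Theorem 5.3).

So the question of [14] has a positive answer for first-stage decisions and for self-reducible classes, and, given collision resistance, a negative answer for policies in general.

These results have a common source. A first-stage decision is short, so it carries almost no information about a typical member of a large sample. The real outcome could therefore just as well have been in the sample, and we can continue at almost no loss if we find a new sample that contains the real outcome and leads to the decision already made. Finding it is a matter of inverting a polynomial-time function. However, a short decision can be bound *computationally* to every member of the sample, by being a hash of it. An algorithm that sees all the scenarios can exploit this, and a black-box policy cannot.

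The closest earlier work is that of Charikar, Chekuri and Pál [6]. For 2-stage problems they turn an $\alpha$-approximation algorithm for the sampled problem into one that finds, with high probability, an $(\alpha+\epsilon)$-approximate first-stage decision. Brubach et al. [3], working on 2-stage supplier problems, isolate the need to extend a solution to unsampled scenarios. They make this part of a hypothesis, called efficient generalizability, and verify it for their algorithms. Our lower bounds show that a hypothesis of this kind cannot be dropped in general. For more stages, the known black-box approximation algorithms use the structure of the particular problem, through LP rounding [14, 5] or cost sharing [7]. We know of no general reduction for $k\ge3$, and of no earlier separation of the two models, with $\lambda$ polynomially bounded, for any $k$.

Several of our tools are borrowed. Placing one real instance among many simulated ones, conditioned on a short message, is familiar from parallel repetition [13], where cryptography is also known to obstruct it [2]. The information inequality that justifies it is used to bound generalization error in [4]. Discarding the most expensive samples appears in [6]. The lower bound uses hash trees [11] and a rewinding argument in the style of Kilian [10]. The security property that it needs is a relative of the one studied by Kelsey and Kohno [9].

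All our guarantees are in expectation. The hard classes are built for the purpose and have prescribed prices, so they rule out general reductions without proving hardness for any familiar problem. We leave open what happens if one-way functions exist but collision-resistant hash functions do not.

## 2 Preliminaries

A *$k$-stage instance* has $m$ items and a finite rooted tree with the root at level 1 and all leaves at level $k$. Each internal node has a probability distribution on its children, and these define a random path $u_1,\dots,u_k=\xi$. Each node $u$ has prices $w^u\in\mathbb{Q}^m_{\ge0}$, with $w^v\le\lambda w^u$ whenever $v$ is a child of $u$. Here $\lambda\ge1$, and we put $\Lambda=\lambda^{k-1}$. A solution buys a set $R_u\subseteq[m]$ at each node and chooses a 0-1 vector $s_\xi$ at each leaf. The problem is

$$\min\ \mathrm{E}\Big[\sum_{t=1}^k w^{u_t}(R_{u_t})+c^\xi\cdot s_\xi\Big]\quad\text{subject to}\quad D^\xi s_\xi+T^\xi\,\mathbf 1_{R_{u_1}\cup\dots\cup R_{u_k}}\ge g^\xi\ \text{ for every leaf }\xi,$$

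where $c^\xi,T^\xi\ge\mathbf 0$. We assume that it is feasible, and denote its value by $OPT$. This is the 0-1 form of the programs in [14, Section 7.1], and it includes the stochastic versions of set cover, facility location and Steiner tree. Costs may vary exponentially from one scenario to another.

Each node has a *description* of at most $\mathcal I$ bits, which includes its prices and, at a leaf, the data $(c^\xi,D^\xi,T^\xi,g^\xi)$. A *resampling* of an instance $I$ is an instance with the same number of stages and arbitrary probabilities, whose tree maps into that of $I$ in a way that preserves the root, the parent relation and the descriptions. Throughout, $k$ is a constant.

**Definition 2.1** *A* class *is a set of instances with at most $k$ stages that is closed under resampling and under passing to the subtree rooted at a node. It is* self-reducible *if it is also closed under setting the prices of any set $X$ of items to zero at all nodes.*

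An *explicit $\alpha$-approximation algorithm* $\mathsf A$ takes an instance of the class, listed in full, and returns in polynomial time a solution of cost at most $\alpha\cdot OPT$. We take $\mathsf A$ to be deterministic, and treat randomized algorithms at the end of Section 4.

A *policy* is a randomized algorithm that knows $\mathcal I$ and $\lambda$. At stage $t$ it is shown $u_t$, may draw independent random children of any nodes that it has seen, and then makes its purchase. It must always finish with a feasible solution for the real path. It has *ratio* $\rho$ if its expected cost is at most $\rho\cdot OPT$ on every instance of the class. It is *efficient* if its running time is polynomial in $\mathcal I$ and $\lambda$, and in $\alpha$ and $1/\epsilon$ where these appear.

Distance between distributions always means total variation distance. Let $f_P(\omega)$ be computable in time polynomial in $|P|$, where $P$ is an auxiliary input and $\omega$ is a uniformly random bit string whose length is determined by $P$. An *inverter with error $\delta$* is a randomized algorithm $\mathsf{Inv}$ such that, for every $P$, the pairs $(\omega,f_P(\omega))$ and $(\mathsf{Inv}(P,f_P(\omega)),f_P(\omega))$ are within distance $\delta$. Exhaustive search gives an inverter, with any desired error, that takes exponential time.

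The function $f$ is an *auxiliary-input one-way function* [12] if, for every probabilistic polynomial-time algorithm and every constant $c$, there are infinitely many $P$ for which the algorithm, given $P$ and $f_P(\omega)$, finds a preimage with probability less than $|P|^{-c}$. We use the theorem of Impagliazzo and Luby [8] in its auxiliary-input form (see [12, 1]).

**Fact 2.2** *If auxiliary-input one-way functions do not exist, then every such $f$ has an inverter that achieves any given error $\delta$ in time polynomial in $|P|$ and $1/\delta$.*

A *collision-resistant hash family* consists of polynomial-time functions $H_\kappa:\{0,1\}^{2n}\to\{0,1\}^n$ with efficiently sampled keys $\kappa$. The requirement is that any probabilistic polynomial-time algorithm, given a random key, finds $x\ne x'$ with $H_\kappa(x)=H_\kappa(x')$ with only negligible probability, that is, less than every inverse polynomial in $n$.

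## 3 The planting method

Consider the following experiment. Sample a tree, solve it with $\mathsf A$, and walk down a random path of the sample, making the purchases that $\mathsf A$ prescribes. The path has the true distribution, and the expected cost is at most $\alpha\cdot OPT$. This is not a policy, because the real path does not come from our sample.

We build a policy that imitates the experiment. It keeps a large *pool* of sampled nodes, from which the input of $\mathsf A$ is drawn using a random *seed*. When a real outcome arrives, the policy plants it in the pool. It then finds a random seed under which the walk reaches this outcome and $\mathsf A$ makes the purchases proposed so far, and it reads off the next purchase.

The imitation has an inverse-polynomial error. This alone is not enough, since a rare scenario may be exponentially expensive. We therefore give every node a *score*, which estimates how expensive the scenarios below it are likely to be, and we start afresh whenever the score increases. Between restarts, spending is bounded in terms of the initial score, and restarts are so unlikely that the purchases they waste hardly matter.

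**Proof details** Lemma 4.1 gives the properties of the scores, and Lemma 4.2 states the guarantee of the imitation. Theorem 4.3 combines them, and we prove Lemma 4.2 after it. Section 5 deduces the three upper bounds. Section 6, which can be read independently, proves the lower bounds.

## 4 A policy that uses an inverter

Fix a class with an explicit $\alpha$-approximation algorithm $\mathsf A$, an instance with $k$ stages, and $\epsilon\in(0,1]$. Set $\gamma=\epsilon/(10\alpha\Lambda)$. Choose an integer $J=O(\gamma^{-2})$ and a number $\delta$ such that

$$J\ge k/\gamma,\qquad k^2J^ke^{-\gamma J}\le\gamma,\qquad \delta=\gamma/(k^2J^k).\tag{1}$$

The *fallback* at a leaf $\xi$ is the solution that $\mathsf A$ returns on the one-node instance $\xi$. Let $\ell(\xi)$ be its cost. All the purchases of an optimal solution can be postponed to the leaf at a loss of a factor $\Lambda$, so

$$\mathrm E[\ell(\xi)]\le\alpha\Lambda\cdot OPT.\tag{2}$$

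At stage $t$, draw $J^{k-t}$ independent leaves from the conditional distribution below $u_t$. The *score* $\sigma_t$ is the largest value of $\ell$ among them. In particular, $\sigma_k=\ell(\xi)$. We call $z_t=(u_1,\sigma_1,\dots,u_t,\sigma_t)$ a *scored node*. Given $z_t$, we can sample $z_{t+1}$ in polynomial time.

Stage $t$ is a *restart* if $t=1$ or $\sigma_t>\sigma_{t-1}$. Let $Q_t$ be the event that there is no restart after stage $t$. On $Q_t$ we have $\ell(\xi)\le\sigma_t$.

**Lemma 4.1** *(a) $\mathrm E[\sigma_t]\le\alpha\Lambda J^k\cdot OPT$. (b) $\Pr[\neg Q_t\mid u_t]\le\gamma$. (c) For $t<k$ there is an event $B_t$, determined by $z_t$, such that $\Pr[\neg Q_t\mid z_t]\le2\gamma$ outside $B_t$, and $\mathrm E[\sigma_r\mathbf 1_{B_t}]\le e^{-\gamma J}\,\mathrm E[\sigma_r]$ for all $r\le t$.*

**Proof :** Part (a) follows from (2) on bounding the maximum by the sum.

For (b), let $i<k$, and condition on $z_{i-1}$ and $u_i$. Each of the $J^{k-i-1}$ leaves drawn for $\sigma_{i+1}$ has the same distribution as the $J^{k-i}$ leaves drawn for $\sigma_i$, and is independent of them. Its value strictly exceeds all of theirs with probability at most $1/(J^{k-i}+1)$. So stage $i+1$ is a restart with conditional probability at most $1/J$. Summing over $i\ge t$ gives at most $k/J\le\gamma$.

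For (c), fix $u_t$ and let $\eta(x)=\Pr[\ell(\xi)>x\mid u_t]$. Let $B_t$ be the event that $\eta(\sigma_t)>\gamma/J^{k-t-1}$. Outside $B_t$, the probability of a restart at stage $t+1$, given $z_t$, is at most $\gamma$ by the union bound. By the previous paragraph, later restarts add at most $\gamma$.

The function $\eta$ is non-increasing. Hence, given $u_t$, the event $B_t$ is either empty or equal to $\{\sigma_t\le\theta\}$ for some $\theta$ with $\eta(\theta)>\gamma/J^{k-t-1}$. Its probability is then $(1-\eta(\theta))^{J^{k-t}}\le e^{-\gamma J}$. Given $u_t$, this event is independent of $\sigma_r$ for $r<t$, and conditioning on it cannot increase the mean of $\sigma_t$. The last assertion follows. ■

Fix an optimal solution $(R^*,s^*)$, and let $O$ be its cost along the random path. It can be joined at stage $r$ by buying there all the items that it has bought so far. The cost of doing this and then following it is at most

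$$O_r=O+\Lambda\sum_{t<r}w^{u_t}(R^*_{u_t}).$$

**Lemma 4.2** *There is a procedure that starts at any scored node $z_r$, is shown $z_{r+1},\dots,z_k$ in turn, and proposes a set $R_t$ at each stage $t\ge r$ and a vector $s$ at stage $k$. Given $z_r$, the law of the transcript $(z_k,R_r,\dots,R_k,s)$ is within distance $\delta$ of an* ideal *law under which*

*(i) on $Q_r$, the vector $s$ is feasible at $\xi$ with the items $R_r\cup\dots\cup R_k$; and*

*(ii) $\mathrm E\big[\mathbf 1_{Q_r}\big(\sum_{t\ge r}w^{u_t}(R_t)+c^\xi\cdot s\big)\big]\le\alpha\,\mathrm E[\mathbf 1_{Q_r}O_r\mid z_r]$.*

*The procedure is efficient except for one call, at each stage after $r$, to an inverter with error $\delta/(3k)$ for a fixed polynomial-time function.*

The policy is as follows. It computes the score at every stage. At a restart $r$ it begins a new *phase*: it ignores its earlier purchases and starts the procedure of Lemma 4.2 at $z_r$. At a stage $t<k$ of this phase, it buys $R_t$ if $w^{u_t}(R_t)\le\sigma_r$, and otherwise buys nothing. At the leaf, it uses $(R_k,s)$ if this costs at most $\ell(\xi)$ and is feasible together with the items bought in the phase. Otherwise it uses the fallback.

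**Theorem 4.3** *This policy has ratio $\alpha+\epsilon$. It is efficient except for its calls to the inverter, and it makes no such call at stage 1.*

**Proof :** The policy is always feasible, and the claims about efficiency follow from Lemma 4.2. Let $Y_t$ be the amount spent at stage $t$. The amount spent in the last phase is $U=\sum_tY_t\mathbf 1_{Q_t}$, and we bound this first.

Condition on a scored node $z_r$ at which there is a restart. For the analysis, let the procedure started there run until stage $k$ even if its phase ends earlier. Let $\Phi_r$ be $\mathbf 1_{Q_r}$ times the amount spent in this phase. It is a function of the transcript, and it lies in $[0,k\sigma_r]$ because $\ell(\xi)\le\sigma_r$ on $Q_r$.

Suppose that $Q_r$ holds and the proposals are feasible. We claim that $\Phi_r$ is at most the total cost of the proposals. If no proposal before the leaf was declined, this is clear. If one was declined, we saved more than $\sigma_r$ there, and we pay at most $\ell(\xi)\le\sigma_r$ at the leaf. Lemma 4.2 therefore gives

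$$\mathrm E[\Phi_r\mid z_r]\le\alpha\,\mathrm E[\mathbf 1_{Q_r}O_r\mid z_r]+\delta k\sigma_r.\tag{3}$$

Let $r^*$ be the last restart. Then $r^*>t$ exactly when $Q_t$ fails. Since $w^{u_t}(R^*_{u_t})$ depends only on $u_t$, Lemma 4.1(b) gives $\mathrm E[O_{r^*}]\le(1+\Lambda\gamma)OPT$. Summing (3) over the restarts, and using Lemma 4.1(a) and (1), we obtain

$$\mathrm E[U]\le\alpha\,\mathrm E[O_{r^*}]+\delta k^2\alpha\Lambda J^k\cdot OPT\le\alpha(1+2\Lambda\gamma)\,OPT.$$

Now let $t<k$. Given $z_t$, the amount $Y_t$ is independent of $Q_t$, so Lemma 4.1(c) gives $\mathrm E[Y_t\mathbf 1_{Q_t}]\ge(1-2\gamma)\,\mathrm E[Y_t\mathbf 1_{\neg B_t}]$. Also $Y_t\le\sum_{r\le t}\sigma_r$, so Lemma 4.1(a), Lemma 4.1(c) and (1) give $\sum_{t<k}\mathrm E[Y_t\mathbf 1_{B_t}]\le\alpha\Lambda\gamma\cdot OPT$. Since $Q_k$ always holds and $\gamma\le\Lambda\gamma\le\frac1{10}$,

$$\mathrm E\Big[\sum_tY_t\Big]\le\frac{\mathrm E[U]}{1-2\gamma}+\alpha\Lambda\gamma\cdot OPT\le\alpha(1+6\Lambda\gamma)\,OPT\le(\alpha+\epsilon)\,OPT.\qquad■$$

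### 4.1 Proof of Lemma 4.2

Let $\delta'=\delta/(3k)$. Let $N$ and $M$ be the least powers of two with $N\ge km/\delta'^2$ and $M\ge N^k/\delta'$.

**The ideal law** The *pool* $P$ is a complete $M$-ary tree on levels $r,\dots,k$ whose positions are labeled with scored nodes. The root has label $z_r$. The children of a position labeled $z$ are labeled with independent random successors of $z$. We write $P(a)$ for the label of position $a$.

The *seed* $\omega$ is independent of $P$ and consists of two independent parts. The first is a map $\phi$ from the complete $N$-ary tree on levels $r,\dots,k$ to the positions of the pool. It sends the root to the root, and each child of a vertex $b$ to an independent uniform child of $\phi(b)$. The second is a uniform root-to-leaf path $b_r,\dots,b_k$ in the $N$-ary tree. As $M$ and $N$ are powers of two, $\omega$ can be encoded as a uniform bit string.

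Give each vertex $b$ the label $P(\phi(b))$. Call a leaf *live* if the scores never increase along its path. Keep only the live leaves and their ancestors, make the live leaves equally likely, and erase the scores. If anything remains, it is a resampling of the subtree at $u_r$, and we solve it with $\mathsf A$. Deleted vertices are assigned the empty set, and deleted leaves the zero vector.

Let $a_t=\phi(b_t)$. Let $R_t(P,\omega)$ be the set assigned to $b_t$, with the vector $s$ appended when $t=k$. The ideal law is that of $P(a_k)$ together with these proposals.

The event $Q_r$ says that $b_k$ is live, so (i) holds. Joining the optimal solution at stage $r$ is feasible for the instance given to $\mathsf A$. Hence the cost of the solution returned by $\mathsf A$, summed over the paths to live leaves, is at most $\alpha$ times the sum of $O_r$ over those paths. Divide by $N^{k-r}$ and take expectations. The positions $a_t$ are independent of $P$, so their labels have the true distribution given $z_r$, and (ii) follows.

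**The procedure** The state after stage $t$ is $(P,a_{\le t},R_{\le t})$. At stage $r$ we draw $P$ and $\omega$, let $a_r$ be the root, propose $R_r(P,\omega)$, and discard $\omega$. When $z_{t+1}$ arrives, we take two steps.

1. *Plant.* Choose a uniform child $a_{t+1}$ of $a_t$. Relabel it with $z_{t+1}$, and sample all the labels below it afresh.
2. *Invert.* Define $f_{P,t}(\omega)=(a_{\le t+1}(\omega),R_{\le t}(P,\omega))$, using the updated pool. Apply the inverter to the current values $(a_{\le t+1},R_{\le t})$ to obtain a seed $\omega'$, and propose $R_{t+1}(P,\omega')$. If the inverter does not return a seed, use an arbitrary one.

Here the auxiliary input is $(P,t,N)$, and $f$ is computable in polynomial time. We always have $P(a_t)=z_t$, so the final state determines the transcript. Given the state, $z_{t+1}$ is a fresh random successor of $P(a_t)$. Thus both steps are Markov kernels on states, and planting simply resamples the subtree at a uniform child of $a_t$.

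**Comparing the two** Let $\Sigma_t=(P,a_{\le t}(\omega),R_{\le t}(P,\omega))$ be the ideal state. The real state at stage $r$ has the law of $\Sigma_r$. We show that the two steps, applied to $\Sigma_t$, produce a state within distance $3\delta'$ of $\Sigma_{t+1}$. Markov kernels do not increase distance, so the final distance is then at most $3k\delta'=\delta$.

Let $a'$ be a uniform child of $a_t$, chosen independently of everything else. Let $P'$ be $P$ with the subtree at $a'$ resampled. Planting produces $(P',a_{\le t},R_{\le t}(P,\omega),a')$. Given $\omega$ and $a'$, the pools $P'$ and $P$ have the same law, so $(P',a_{\le t},R_{\le t}(P',\omega),a')$ has exactly the law of $(\Sigma_t,a')$. The two tuples involving $P'$ are equal unless $a'$ lies in the image of $\phi$, which has probability at most $N^k/M\le\delta'$. So the result of planting is within $\delta'$ of $(\Sigma_t,a')$.

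Next we compare $(\Sigma_t,a')$ with $(\Sigma_t,a_{t+1}(\omega))$. Put $G=(P,b_{\le t},a_{\le t})$ and $Z=R_{\le t}(P,\omega)$. Let $V_1,\dots,V_N$ be the images under $\phi$ of the children of $b_t$. Given $G$, they are independent uniform children of $a_t$. Since $t<k$, the variable $Z$ takes at most $2^{km}$ values. Mutual information is superadditive over independent variables, so

$$\sum_{i=1}^N I(V_i;Z\mid G)\le I(V_1,\dots,V_N;Z\mid G)\le km\ln2.$$

The $i$th term is the relative entropy of the law of $(G,Z,V_i)$ with respect to that of $(G,Z,a')$. Moreover, $a_{t+1}(\omega)=V_i$ for a uniform index $i$ that is independent of $(G,Z,V_1,\dots,V_N)$. By Pinsker's inequality and concavity of the square root, the distance in question is at most

$$\frac1N\sum_{i=1}^N\sqrt{I(V_i;Z\mid G)/2}\ \le\ \sqrt{km/N}\ \le\ \delta'.$$

Finally, $(\Sigma_t,a_{t+1}(\omega))$ is just $(P,f_{P,t}(\omega))$. By the definition of an inverter, the second step takes this to within $\delta'$ of $\Sigma_{t+1}$. The three errors add up to $3\delta'$. ■

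The same proof applies if $\mathsf A$ is randomized and has expected cost at most $\alpha\cdot OPT$. One appends its coins to the seed, and regards the coins used for the fallback as part of the leaf.

## 5 Efficient algorithms

In this section we fix any class that has an explicit $\alpha$-approximation algorithm. Let $I_{u,X}$ be the subtree at $u$ with the prices of the items in $X$ set to zero. Its optimum is the least expected cost of continuing from $u$ when we already own $X$. So the value of a first-stage decision $X$ is

$$h(X)=w^{u_1}(X)+\mathrm E\big[OPT(I_{u_2,X})\big].$$

**Theorem 5.1** *Given black-box access to an instance with at least two stages, one can efficiently compute a random set $X$ with $\mathrm E[h(X)]\le(\alpha+\epsilon)\,OPT$.*

**Proof :** Let $X$ be the first purchase of the policy in Theorem 4.3, which is computed without an inverter. If we continue that policy, inverting by exhaustive search, the expected total cost is at most $(\alpha+\epsilon)OPT$. Given $X$, no continuation has expected total cost below $h(X)$. ■

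**Theorem 5.2** *If the class is self-reducible, it has an efficient policy with ratio $\alpha^k+\epsilon$.*

**Proof :** We obtain ratio $(\alpha+\epsilon')^j$ on $j$-stage instances by induction on $j$. For $j=1$, run $\mathsf A$. For $j>1$, buy the set $X$ of Theorem 5.1. When $u_2$ arrives, run the policy for $j-1$ stages on $I_{u_2,X}$, omitting any purchases of items in $X$. This instance is in the class and satisfies the same bound $\lambda$. The expected total cost is at most $(\alpha+\epsilon')^{j-1}\mathrm E[h(X)]\le(\alpha+\epsilon')^j\,OPT$. Now take $\epsilon'=\epsilon/(k(\alpha+1)^k)$. ■

**Theorem 5.3** *If auxiliary-input one-way functions do not exist, then the class has an efficient policy with ratio $\alpha+\epsilon$, whether or not it is self-reducible.*

**Proof :** Use the inverter of Fact 2.2 in Theorem 4.3. ■

## 6 The ratio $\alpha^k$ is optimal

Let $H_\kappa$ be a collision-resistant hash family, and consider a table $F:\{0,1\}^n\to\{0,1\}^n$. Write its entries at the leaves of a binary tree of depth $n$, and give each internal vertex the hash of the values of its two children. The value at the root is the *digest* of $F$ [11]. An *opening* of a string $y$ at $(p,v)$ is a list of $n$ sibling values which, hashed upward from the value $v$ at leaf $p$, yield $y$. We need three facts.

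- The digest of $F$ has an opening at $(p,F(p))$ for every $p$.
- If $F$ is zero outside an explicit list of positions, then its digest and these openings can be computed in polynomial time, because all-zero subtrees of equal height have equal values.
- Openings of the same $y$ at $(p,v)$ and $(p,v')$, with $v\ne v'$, give a collision at the first vertex where the two computations agree.

### 6.1 The instances

Fix $k$ and a rational $\alpha>1$. For each $n\ge4$ with $\alpha-k/n\ge1$, set

$$\beta=\alpha-k/n,\qquad d=n^2+n,\qquad L=2nd\lceil\beta^k\rceil.$$

Let $q$ be the least prime that is at least $dL$, and set

$$W=dq,\qquad C=nW,\qquad S=Lq/2=C\lceil\beta^k\rceil.$$

All these numbers are polynomially bounded in $n$.

A purchase will encode a *message* $\mu=(y,\pi)\in\{0,1\}^n\times\{0,1\}^{n^2}$. Extra items never hurt feasibility, so we must make sure that an affordable purchase encodes only a few messages. The items form $k$ *blocks*, each a copy of $[d]\times\mathbb F_q\times\mathbb F_q$. For $l\in[d]$, let $f_{\mu,l}$ be the polynomial over $\mathbb F_q$ of degree less than $l$ whose coefficients are the first $l$ bits of $\mu$. Define $\mathrm{code}_i(\mu)$ to be the set of the $W$ items $(l,x,f_{\mu,l}(x))$ in block $i$, where $l\in[d]$ and $x\in\mathbb F_q$.

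**Lemma 6.1** *If $|R|<S$, then for each $i$ fewer than $L$ messages $\mu$ satisfy $\mathrm{code}_i(\mu)\subseteq R$, and they can be listed in polynomial time.*

**Proof :** Distinct prefixes of length $l$ give polynomials whose graphs share fewer than $d$ points. So $L$ such graphs cover at least $Lq-dL^2/2\ge S$ points. Hence fewer than $L$ prefixes of length $l$ have their graph inside layer $l$ of block $i$ of $R$. To list the messages, extend the prefixes one bit at a time, keeping only those with this property. ■

Every node at a level $i\ge2$ has a *label* $(p,v)\in\{0,1\}^n\times\{0,1\}^n$. We require that siblings with the same $p$ have the same $v$. Otherwise the tree and its probabilities are arbitrary. An item of block $i$ costs 1 at levels up to $i$, and costs $S$ at later levels, so $\lambda=S$. The description of a node includes $n$, $\kappa$, its level and the labels on its path.

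At a leaf, having bought the set $R$, we select $R'\subseteq R$ and $\mu_1,\dots,\mu_k$. Each $\mu_i$ is either absent or a message $(y_i,\pi_i)$ with $\mathrm{code}_i(\mu_i)\subseteq R'$. There are $k$ *links*:

- link 1 holds if $\mu_1$ is present and the first $4n$ bits of $\pi_1$ form a collision of $H_\kappa$;
- link $i\ge2$ holds if $\mu_{i-1}$ and $\mu_i$ are present and $\pi_i$ opens $y_{i-1}$ at the label of $u_i$.

We pay $C$ if $|R'|\ge S$. Otherwise we pay $C\beta^e$, where $e$ is the number of links that fail.

This is a polynomial-size program of the form given in Section 2. The vector $s$ lists $\mathbf 1_{R'}$, the messages, and the gate values of a circuit that checks the selection and outputs an indicator for each of the $k+1$ possible payments. The gates are expressed by linear inequalities in 0-1 variables. The only constraints that involve $R$ are $\mathbf 1_R-\mathbf 1_{R'}\ge\mathbf 0$, so $T^\xi\ge\mathbf 0$.

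Let $\mathcal C$ consist of all instances obtained from these by passing to a subtree and setting the prices of some set $X$ to zero. Nodes keep their original level numbers and path labels. Resampling preserves the condition on siblings, so $\mathcal C$ is a self-reducible class.

### 6.2 Explicit trees and black boxes

**Lemma 6.2** *The class $\mathcal C$ has an explicit $\alpha$-approximation algorithm.*

**Proof :** Suppose that the root is at level $j$ and the items of $X$ are free. We begin by buying $X$. If $|X|\ge S$, we pay $C$ at every leaf, which is optimal. So assume that $|X|<S$.

Using Lemma 6.1, enumerate all choices of $\mu_1,\dots,\mu_{j-1}$ in which each message is absent or has its code inside $X$. Pick one that minimizes the number $e^*$ of failures among links $1,\dots,j-1$. We claim that every solution, on every path, costs at least

$$\min\{C+S-|X|,\ C\beta^{e^*}\}.\tag{4}$$

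If the solution buys at least $S$ items, or buys an item outside $X$ from a block $i<j$, then it pays at least the first amount. Otherwise its first $j-1$ messages are among those enumerated, and it pays at least the second.

The first amount in (4) can be attained by buying $S-|X|$ more items from block $k$, which has $dq^2\ge S$ items.

To approach the second, consider an internal node $u$. The labels of its children are consistent, so they define a table, which we take to be zero elsewhere. Compute its digest $y_u$. For each child $u'$, compute an opening $\pi_{u'}$ of $y_u$ at the label of $u'$. Choose $\pi$ at the root and $y$ at the leaves arbitrarily. At each node $u$, of level $i$ say, buy $\mathrm{code}_i(y_u,\pi_u)$. Then links $j+1,\dots,k$ hold on every path, so the cost is at most

$$kW+C\beta^{e^*+1}\le(k/n+\beta)\,C\beta^{e^*}=\alpha\,C\beta^{e^*}.$$

We return the cheaper of the two solutions. ■

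For the lower bound we use a random member of $\mathcal C$ with all $k$ levels and no free items. Draw a key $\kappa$ and, for every internal node $u$, an independent uniformly random table $F_u$. Node $u$ has $2^n$ equally likely children, labeled $(p,F_u(p))$ for $p\in\{0,1\}^n$. A collision of $H_\kappa$ exists, and so do the digests and openings of all the tables. Buying their codes makes every link hold, so

$$OPT\le kW+C=(1+k/n)\,C.\tag{5}$$

**Lemma 6.3** *For any efficient policy run on this random instance, the probability that its total cost is less than $S$ and some link holds is negligible.*

**Proof :** Given $\kappa$, we can simulate the policy and its black box in time polynomial in $n$, by drawing each table entry when it is first needed. If link 1 holds, the final vector $s$ contains a collision. So this has negligible probability.

Fix $i\ge2$. Say that a run *succeeds* if it costs less than $S$ and link $i$ holds, and let $\theta$ be the probability of success. We construct a collision finder. It simulates the run to the end of stage $i-1$, and draws the position $p$ in the label of $u_i$. Let $\tau$ be the entire state of the simulation at this point. From $\tau$, it completes the simulation twice, independently, drawing the missing table entries separately in the two runs.

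Let $\theta_y(\tau)$ be the probability that a completion succeeds with $y_{i-1}=y$. A successful run buys fewer than $S$ items. It buys no item of block $i-1$ after stage $i-1$, since each would cost $S$. Hence $\mathrm{code}_{i-1}(\mu_{i-1})$ lies in a set of fewer than $S$ items that is determined by $\tau$. By Lemma 6.1, fewer than $L$ of the numbers $\theta_y(\tau)$ are nonzero. So the probability that both completions succeed with the same $y$ is

$$\mathrm E\Big[\sum_y\theta_y(\tau)^2\Big]\ \ge\ \frac1L\,\mathrm E\Big[\Big(\sum_y\theta_y(\tau)\Big)^2\Big]\ \ge\ \frac{\theta^2}{L}.$$

In that case we have openings of $y$ at $(p,v)$ and $(p,v')$, the labels of $u_i$ in the two completions.

Let $\nu$ be a polynomial bound on the number of samples drawn by the policy. The entry $F_{u_{i-1}}(p)$ is already fixed in $\tau$ with probability at most $\nu2^{-n}$. Otherwise $v$ and $v'$ are independent and uniform. We therefore find a collision with probability at least $\theta^2/L-(\nu+1)2^{-n}$. It follows that $\theta$ is negligible. ■

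**Theorem 6.4** *Suppose that collision-resistant hash families exist. For every $k$ and every rational $\alpha>1$, there is a self-reducible class of instances with at most $k$ stages that has an explicit $\alpha$-approximation algorithm, but has no efficient policy with ratio $\alpha^k-\epsilon$ for any constant $\epsilon>0$.*

**Proof :** The class is $\mathcal C$, and Lemma 6.2 gives the algorithm. By Lemma 6.3, with probability $1-o(1)$ an efficient policy either pays at least $S\ge C\beta^k$, or has fewer than $S$ items and fails all $k$ links. In both cases it pays at least $C\beta^k$. Hence, for each $n$, there is a choice of the key and the tables on which its expected cost is at least $(1-o(1))C\beta^k$. By (5), its ratio on this instance is at least $(1-o(1))\beta^k/(1+k/n)$, which tends to $\alpha^k$. ■

### 6.3 Classes that are not self-reducible

By Theorem 5.2, an exact algorithm for the explicit instances of a self-reducible class yields a black-box approximation scheme. This fails without self-reducibility.

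**Theorem 6.5** *Suppose that collision-resistant hash families exist. There is a class of instances with at most two stages whose explicit instances can be solved exactly in polynomial time, but on which the worst-case ratio of every efficient policy grows as $\mathcal I^{\Omega(1)}$.*

**Proof :** Use the construction of Section 6.1 with $k=2$ and $\beta=n$. Declare that link 1 always holds, and allow no free items. The resulting instances, together with their subtrees, form a class.

On an instance that consists of one leaf, it is optimal to buy nothing and pay $Cn$, because lowering the payment at the leaf requires spending at least $S\ge Cn$. On a 2-stage instance, every solution costs at least $\min\{S+C,\ Cn,\ 2W+C\}=2W+C$ on every path. The solution built from digests in Lemma 6.2 attains this bound.

The proof of Lemma 6.3 for link 2 is unchanged. So on the random instance, an efficient policy pays at least $\min\{S,Cn\}=Cn$ with probability $1-o(1)$. By (5), its ratio on some instance is at least $(1-o(1))\,n$. Since $\mathcal I$ is polynomial in $n$, the theorem follows. ■
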